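# A Short Proof of the Lu–Robinson Theorem on Variational Inequalities over Perturbed Polyhedra

Claude

*Autonomous unpublished manuscript*

Lu and Robinson characterized, by a sign condition on determinants, when a linear variational inequality over a polyhedral convex set has a locally unique, Lipschitzian solution. Their theorem lets the constant term vary freely near its base value, and the right-hand side of the constraints vary within any convex set of feasible right-hand sides. This paper gives a short proof of the full theorem from elementary convexity and the basic properties of the Brouwer degree. The proof does not use Robinson's homeomorphism theorem or the geometry of normal manifolds. Its main step is the observation that the sign condition is unchanged when the matrix is transposed. Openness of the transposed normal map then yields, through one inner product, a value that the original map takes only once.

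*Key words:* variational inequality; coherent orientation; normal map; polyhedral convex set; Brouwer degree

*MSC2020 Subject Classification:* Primary: 90C31; Secondary: 49J40, 47H11, 90C33

---

**1. Introduction.** This paper concerns the solutions $x\in\mathbb R^n$ of

$$0\in L(x)-w+N_{S(u)}(x),\tag{1}$$

in which $L(x)=Mx+b$ for an $n\times n$ matrix $M$, the parameters are $w\in\mathbb R^n$ and $u\in\mathbb R^m$, and $N_{S(u)}(x)$ denotes the normal cone at $x$ of

$$S(u)=\{x\in\mathbb R^n\mid Ax\le u\}.\tag{2}$$

The $m\times n$ matrix $A$ is fixed and has rows $a_1,\dots,a_m$. We write $\operatorname{dom}S$ for the set of $u$ with $S(u)\neq\emptyset$. Throughout, $u_0\in\operatorname{dom}S$, the point $x_0$ solves (1) for $(u,w)=(u_0,0)$, and

$$y_0=-L(x_0),\qquad z_0=x_0+y_0 .$$

Norms, balls and projections are Euclidean, and $\Pi_u$ is the projector on $S(u)$. A function is *piecewise affine* on a set if it is continuous there and agrees at each point with one of finitely many affine maps, its *pieces*. The *section* of $M$ in a subspace is the matrix $E^TME$, where the columns of $E$ are an orthonormal basis of that subspace. The section in $\{0\}$ has determinant $1$.

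Let $u$ range over a convex subset of $\operatorname{dom}S$ containing $u_0$. Lu and Robinson [7, Theorem 4.2] proved that (1) has a unique solution near $x_0$ for all such $(u,w)$ near $(u_0,0)$ exactly when certain sections of $M$ have determinants of one nonzero sign. The solution is then Lipschitzian and piecewise affine. No constraint qualification is needed. Their proof follows the faces and the normal manifold of $S(u)$ as $u$ moves. For sufficiency it applies the homeomorphism theorem of Robinson [13] to an auxiliary polyhedron for each $u$. For necessity it joins cells by chains that avoid the skeleton of codimension two, and then compares different values of $u$ through a common lineality space.

Robinson's theorem, which treats a fixed polyhedron, is itself substantial. Ralph [11, 12] and Scholtes [15] shortened its proof, and Ioffe [5] gave another, based on metric regularity and an induction over pairs of face-complementary cones. More recently Ma and Sun [9] proved an index theorem for open, discrete maps built from the projector on an arbitrary closed convex set. They evaluate a degree at the image of a relative interior point, and use a descent on the dimensions of normal cones to show that this value has only one preimage. We use the same kind of test point.

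Degree theory is also established in the parametric setting; see Pang and Ralph [10]. Luo, Pang and Ralph [8, Theorem 4.2.16] and Facchinei and Pang [3, Theorem 5.4.12] treat nonlinear constraints under a strong coherent orientation condition together with the constant rank and Mangasarian–Fromovitz constraint qualifications. Lu and Robinson suggested degree theory as a possible alternative to their own method, and Lu [6] used it to prove sufficiency of strong coherent orientation under the constant rank qualification alone.

In the proof below a single integer, the local degree of the normal map, does the work in both directions. It does not depend on $(u,w)$ near $(u_0,0)$, and this gives necessity at once. For sufficiency we must show that it is $\pm1$, and we need do so only at $u=u_0$. The device for this, Lemma 3.2, resembles the fact that a matrix is injective if its transpose is surjective. Its conclusion is a counterpart of Ioffe's theorem that his two cones meet only at the origin [5, Theorem 5.6 of the arXiv version]. The duality behind it also underlies the critical face condition of Dontchev and Rockafellar [2], which tests regularity by means of $M^T$. What appears to be new is to exchange the roles of $M$ and $M^T$, as the determinants permit, and so to compute the degree with no induction or descent.

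Section 2 identifies the affine pieces of the normal map near $(u_0,z_0)$. Section 3 states the three properties of the degree that we use and proves sufficiency. Section 4 proves necessity and assembles the main theorem, Theorem 4.2. Apart from those three properties, we take for granted only the textbook facts about projections and polyhedral cones recalled at the start of Section 2.

**2. Active sets and perturbed projections.** For $I\subset\{1,\dots,m\}$ let $A_I$ and $u_I$ consist of the rows and entries indexed by $I$. Let $N_I$ be the cone of nonnegative combinations of the $a_i$, $i\in I$, with $N_\emptyset=\{0\}$. Each $N_I$ is closed. The *active set* of a point $x\in S(u)$ is $\{i\mid\langle a_i,x\rangle=u_i\}$, and if this set is $I$ then $N_{S(u)}(x)=N_I$. The projector $\Pi_u$ is nonexpansive, and

$$x=\Pi_u(z)\iff x\in S(u)\ \text{ and }\ z-x\in N_{S(u)}(x).\tag{3}$$

In particular $x_0=\Pi_{u_0}(z_0)$. We write $J(u,z)$ for the active set of $\Pi_u(z)$ in $S(u)$, and put $I_0=J(u_0,z_0)$. The index sets that enter the theorem are, as in [7],

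$$\mathfrak I_0(u)=\{I\subset I_0\mid y_0\in N_I,\ \text{and } I\text{ is the active set of some point of }S(u)\}.$$

Note that $I_0\in\mathfrak I_0(u_0)$.

Let $P_I$ be the orthogonal projector on $\ker A_I$ and $A_I^+$ the pseudoinverse of $A_I$, so that $A_I^+A_I=\mathrm{Id}-P_I$. Define

$$p_I(u,z)=P_Iz+A_I^+u_I,\qquad p_\emptyset(u,z)=z .$$

LEMMA 2.1 *The function $(u,z)\mapsto\Pi_u(z)$ is continuous on $\operatorname{dom}S\times\mathbb R^n$, and $\Pi_u(z)=p_I(u,z)$ for $I=J(u,z)$.*

PROOF. Let $x=\Pi_u(z)$ and $I=J(u,z)$. As $z-x\in N_I$ is orthogonal to $\ker A_I$, we have $P_Ix=P_Iz$. Also $(\mathrm{Id}-P_I)x=A_I^+u_I$, and adding gives the formula.

For any $I$, let $D_I$ be the set of $(u,z)$ at which $p=p_I(u,z)$ satisfies $Ap\le u$, $A_Ip=u_I$ and $z-p\in N_I$. These finitely many sets are closed, and by the formula they cover $\operatorname{dom}S\times\mathbb R^n$. By (3), $\Pi_u(z)=p_I(u,z)$ on $D_I$. Continuity follows. $\square$

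Following Robinson [13], we replace (1) by an equation for the *normal map*

$$f_u(z)=L(\Pi_u(z))+z-\Pi_u(z).$$

By (3), for fixed $(u,w)$ the formulas

$$z=x-L(x)+w,\qquad x=\Pi_u(z)\tag{4}$$

are mutually inverse bijections between the solutions $x$ of (1) and the solutions $z$ of $f_u(z)=w$. Thus $f_{u_0}(z_0)=0$. Lemma 2.1 shows that $f_u(z)$ is continuous in $(u,z)$ and that, for $I=J(u,z)$,

$$f_u(z)=M_Iz+(M-\mathrm{Id})A_I^+u_I+b,\qquad\text{where } M_I=MP_I+\mathrm{Id}-P_I.\tag{5}$$

Extend an orthonormal basis $E$ of $\ker A_I$ to one of $\mathbb R^n$. In that basis $M_I$ is block triangular, with diagonal blocks $E^TME$ and an identity matrix. The same applies with $M^T$ in place of $M$, so

$$\det M_I=\det E^TME=\det\,(M^T)_I.\tag{6}$$

The next two lemmas relate $\mathfrak I_0(u)$ to the pieces of $f_u$ near $z_0$.

LEMMA 2.2 *Let $(\bar u,\bar z)\in\operatorname{dom}S\times\mathbb R^n$. For all $(u,z)\in\operatorname{dom}S\times\mathbb R^n$ near $(\bar u,\bar z)$,*

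$$J(u,z)\subset J(\bar u,\bar z)\qquad\text{and}\qquad \bar z-\Pi_{\bar u}(\bar z)\in N_{J(u,z)}.$$

*In particular, $J(u,z)\in\mathfrak I_0(u)$ for all such $(u,z)$ near $(u_0,z_0)$.*

PROOF. By Lemma 2.1, constraints that are slack at $(\bar u,\Pi_{\bar u}(\bar z))$ remain slack at $(u,\Pi_u(z))$. For the same reason, $z-\Pi_u(z)$ stays outside each of the finitely many closed cones $N_I$ that miss $\bar z-\Pi_{\bar u}(\bar z)$. Since it lies in $N_{J(u,z)}$, that cone is not one of them. $\square$

LEMMA 2.3 *Let $Z$ be an open neighborhood of $z_0$. For all $u\in\operatorname{dom}S$ near $u_0$ and all $I\in\mathfrak I_0(u)$:*

- (i) *some $x\in S(u)$ with active set $I$ satisfies $x+y_0\in Z$;*
- (ii) *$J(u,\cdot)=I$ on a nonempty open subset of $Z$.*

PROOF. As there are finitely many index sets, we may fix $I\subset I_0$ and consider the $u$ for which $I\in\mathfrak I_0(u)$. Let $x'$ be the projection of $x_0$ on $\{x\mid Ax\le u,\ -A_Ix\le-u_I\}$. For $u=u_0$ this set contains $x_0$, so Lemma 2.1, applied to this enlarged system, gives $x'+y_0\in Z$ when $u$ is near $u_0$. Moving $x'$ slightly toward a point of $S(u)$ with active set $I$ produces the point $x$ in (i).

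For (ii), consider the points $x+h+A_I^T\mu$ with $h\in\ker A_I$, with $\mu_i>0$ for $i\in I$, and with $\langle a_j,x+h\rangle<u_j$ for $j\notin I$. They form an open set, because the linear map $(h,\mu)\mapsto h+A_I^T\mu$ from $\ker A_I\times\mathbb R^I$ to $\mathbb R^n$ is onto. By (3) each of them projects to $x+h$, whose active set is $I$. Since $y_0\in N_I$, the closure of this open set contains $x+y_0$. The set therefore meets $Z$. $\square$

We also need the following standard fact (see [16, Chapter 2]).

LEMMA 2.4 *A piecewise affine function on a convex set is Lipschitz continuous.*

PROOF. On a segment in the set, two pieces either coincide or agree in at most one point. Between the finitely many points arising in the second way, continuity forces the function to follow a single piece. Hence the largest of the Lipschitz constants of the pieces serves for the function. $\square$

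**3. Degree of the normal map and sufficiency.** Let $D\subset\mathbb R^n$ be bounded and open, let $f:\operatorname{cl}D\to\mathbb R^n$ be continuous, and let $w\notin f(\operatorname{bd}D)$. The Brouwer degree $\deg(f,D,w)$ is then defined. It is an integer with the following properties [1, Chapter 1], [4, Chapters 1–2].

- (D1) If $f$ is affine and nonsingular near each solution of $f(z)=w$ in $D$, the degree is the sum of the signs of the corresponding determinants. In particular, it is zero if there is no solution.
- (D2) The degree remains defined and unchanged under sufficiently small changes of $w$, and of $f$ in the supremum norm.
- (D3) If finitely many disjoint open subsets of $D$ contain all the solutions, the degree on $D$ is the sum of the degrees on those subsets.

Joint continuity makes $f_u$ converge to $f_{u_0}$ uniformly on compact sets as $u\to u_0$ in $\operatorname{dom}S$. So if $B$ is an open ball with $0\notin f_{u_0}(\operatorname{bd}B)$, then (D2) gives

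$$\deg(f_u,B,w)=\deg(f_{u_0},B,0)\quad\text{for all }(u,w)\in\operatorname{dom}S\times\mathbb R^n\text{ near }(u_0,0).\tag{7}$$

The first lemma is a local form of classical facts about coherently oriented maps; compare Schramm [14] and Scholtes [16, Chapter 2].

LEMMA 3.1 *Let $\Omega\subset\mathbb R^n$ be open and let $f:\Omega\to\mathbb R^n$ be piecewise affine, with pieces whose determinants all have the sign $\sigma\in\{1,-1\}$. Then $f$ is an open map and each set $f^{-1}(w)$ is finite. If $B$ is an open ball with $\operatorname{cl}B\subset\Omega$ and $w\notin f(\operatorname{bd}B)$, then $f(z)=w$ has at most $\sigma\deg(f,B,w)$ solutions in $B$.*

PROOF. The pieces $\phi_1,\dots,\phi_k$, which we take to be distinct, are bijections, so $f^{-1}(w)$ is finite. Let $T$ be the set of points where two of them agree. By continuity, $f$ coincides with a single piece near each point of $\Omega\setminus T$. Both $T$ and $T'=\bigcup_{i,j}\phi_i^{-1}(\phi_j(T))$ are finite unions of proper affine subspaces, so $T'$ is nowhere dense.

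Given $z\in\Omega$, let $B_z$ be any open ball about $z$ whose closure lies in $\Omega$ and contains no other preimage of $f(z)$. Take $z'\in B_z\setminus T'$ close to $z$. No preimage of $f(z')$ lies in $T$, so by (D1) each one in $B_z$ contributes $\sigma$ to the degree, and $z'$ is one of them. With (D2) this gives

$$\sigma\deg(f,B_z,f(z))=\sigma\deg(f,B_z,f(z'))\ge1 .$$

By (D2) and (D1), $f(B_z)$ is a neighborhood of $f(z)$. As $B_z$ can be arbitrarily small, $f$ is open. The last claim follows from (D3), on summing the inequality over disjoint small balls about the solutions. $\square$

We now bring in the transpose. Write $C=S(u_0)$ and $\Pi=\Pi_{u_0}$, and let

$$g(z)=M^T\Pi(z)+z-\Pi(z).$$

By (5) and (6), the piece of $g$ associated with an index set has the same determinant as the corresponding piece of $f_{u_0}$.

LEMMA 3.2 *Let $x,\bar x\in C$ and $v\in N_C(x)\cap N_C(\bar x)$, and suppose that*

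$$y:=v+M(\bar x-x)\in N_C(x).$$

*If $g$ is an open map on some open neighborhood of $x+v$, then $x=\bar x$.*

PROOF. Put $d=\bar x-x$. By openness there are points $z'$ arbitrarily near $x+v$ with $g(z')=g(x+v)+\varepsilon d$ for some $\varepsilon>0$. Write $x'=\Pi(z')$ and $y'=z'-x'\in N_C(x')$. Since $\Pi(x+v)=x$, this equation reads

$$\varepsilon d=M^T(x'-x)+y'-v .$$

Choose $z'$ near enough to $x+v$ that Lemma 2.2 gives $v\in N_C(x')\subset N_C(x)$. Then $v$ is normal to $C$ at each of $x$, $x'$ and $\bar x$, so $\langle v,\cdot\rangle$ has the same value at these three points. Taking the inner product with $d$ and using $Md=y-v$, we find

$$\varepsilon\|d\|^2=\langle y-v,\,x'-x\rangle+\langle y'-v,\,\bar x-x\rangle=\langle y,\,x'-x\rangle+\langle y',\,\bar x-x\rangle\le0,$$

because both $y$ and $y'$ belong to $N_C(x)$. Hence $d=0$. $\square$

THEOREM 3.1 *Let $U_0$ be a convex subset of $\operatorname{dom}S$ containing $u_0$. Assume that the sections of $M$ in the subspaces $\ker A_I$, $I\in\bigcup_{u\in U_0}\mathfrak I_0(u)$, have determinants of a common nonzero sign $\sigma$. Then there are neighborhoods $U'$ of $u_0$ in $U_0$, and $W'$ of $0$, $X'$ of $x_0$ and $Z'$ of $z_0$ in $\mathbb R^n$, such that for each $(u,w)\in U'\times W'$ the problem (1) has exactly one solution $x(u,w)$ in $X'$, and $f_u(z)=w$ has exactly one solution $z(u,w)$ in $Z'$. These solutions are related by (4), and both are Lipschitz continuous and piecewise affine on $U'\times W'$.*

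PROOF. By Lemma 2.2 there are an open ball $\Omega$ about $z_0$ and a neighborhood $U'$ of $u_0$ in $U_0$ with $J(u,z)\in\mathfrak I_0(u)$ on $U'\times\Omega$. By (5) and (6), Lemma 3.1 applies on $\Omega$ to $g$ and to each $f_u$ with $u\in U'$. As $f_{u_0}$ has finitely many zeros in $\Omega$, there is an open ball $B$ about $z_0$ with $\operatorname{cl}B\subset\Omega$ and $0\notin f_{u_0}(\operatorname{bd}B)$. Using (7), shrink $U'$ to a convex neighborhood and choose an open ball $W'$ about $0$ so that $\deg(f_u,B,w)$ is defined and has a constant value $\delta$ on $U'\times W'$.

We first show that $\delta=\sigma$. Let $I$ be a member of $\mathfrak I_0(u_0)$ that is minimal under inclusion. Lemma 2.3(i), with $Z=B\cap f_{u_0}^{-1}(W')$, provides $\bar x\in C$ with active set $I$ such that

$$\bar z:=\bar x+y_0\in B,\qquad \bar w:=f_{u_0}(\bar z)\in W'.$$

As $y_0\in N_I=N_C(\bar x)$, we have $\Pi(\bar z)=\bar x$. For $z$ near $\bar z$, the set $J(u_0,z)$ belongs to $\mathfrak I_0(u_0)$ and, by Lemma 2.2, is contained in $I$. It therefore equals $I$. So $f_{u_0}$ is affine near $\bar z$, with matrix $M_I$.

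Now let $z\in B$ be any solution of $f_{u_0}(z)=\bar w$, and put $x=\Pi(z)$. The equation $f_{u_0}(z)=f_{u_0}(\bar z)$ says that

$$y_0+M(\bar x-x)=z-x\in N_C(x).$$

We have $y_0\in N_C(x)$ because $J(u_0,z)\in\mathfrak I_0(u_0)$. Moreover $\|x+y_0-z_0\|=\|x-x_0\|\le\|z-z_0\|$, so $x+y_0$ lies in $\Omega$, where $g$ is open. Lemma 3.2 with $v=y_0$ gives $x=\bar x$, and then $z=\bar z$. Thus $\bar z$ is the only solution in $B$, and (D1) gives $\delta=\operatorname{sgn}\det M_I=\sigma$.

It follows that for each $(u,w)\in U'\times W'$ the equation $f_u(z)=w$ has at least one solution in $B$, by (D1), and at most one, by Lemma 3.1. Call it $z(u,w)$, and set $Z'=B$ and $x(u,w)=\Pi_u(z(u,w))$. If $(u^k,w^k)\to(u,w)$ in $U'\times W'$, every cluster point of the bounded sequence $z(u^k,w^k)$ solves $f_u(z)=w$. It cannot lie in $\operatorname{bd}B$, since the degree is defined, so it equals $z(u,w)$. Hence $z(\cdot,\cdot)$ and $x(\cdot,\cdot)$ are continuous. With $I=J(u,z(u,w))$, formula (5) and Lemma 2.1 give

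$$z(u,w)=M_I^{-1}\bigl(w-b-(M-\mathrm{Id})A_I^+u_I\bigr),\qquad x(u,w)=p_I(u,z(u,w)).$$

Both functions are therefore piecewise affine, and Lipschitz continuous by Lemma 2.4.

Finally, choose a neighborhood $X'$ of $x_0$ and shrink $W'$ so that $x-L(x)+w\in B$ for all $(x,w)\in X'\times W'$. Since $x(u_0,0)=x_0$, we can shrink $U'$ and $W'$ further so that $x(u,w)\in X'$. The correspondence (4) carries each solution of (1) in $X'$ to a solution of $f_u(z)=w$ in $B$, so $x(u,w)$ is the only one. $\square$

The same two lemmas give the difficult half of Robinson's global theorem [13]: if $\det M_I$ has the same nonzero sign $\sigma$ for every active set $I$ of a point of $C$, then $f=f_{u_0}$ is a bijection of $\mathbb R^n$. Indeed, Lemma 3.1 then applies to $f$ and $g$ on $\mathbb R^n$. Take $\bar x\in C$ with minimal active set. As above, $f$ is affine near $\bar x$, and Lemma 3.2 with $v=0$ shows that $\bar x$ is the only preimage of $f(\bar x)$. For any $w$, the preimage of the segment from $f(\bar x)$ to $w$ is bounded, because the pieces are invertible. On an open ball containing that preimage the degree equals $\sigma$ all along the segment, so $w$ has exactly one preimage.

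**4. Necessity of a common sign.** The converse follows from (7) and Lemma 2.3. As in [7, Theorem 4.1], the parameter set need not be convex at this stage.

THEOREM 4.1 *Let $U'$ be any subset of $\operatorname{dom}S$ containing $u_0$, and let $W'$ and $X'$ be neighborhoods of $0$ and $x_0$ in $\mathbb R^n$. Assume that (1) has at most one solution in $X'$ for each $(u,w)\in U'\times W'$. Then for some neighborhood $U''$ of $u_0$ in $U'$, the sections of $M$ in the subspaces $\ker A_I$, $I\in\bigcup_{u\in U''}\mathfrak I_0(u)$, have determinants of a common nonzero sign.*

PROOF. By continuity, there are an open ball $B$ about $z_0$ and a neighborhood $U''$ of $u_0$ in $U'$ such that $\Pi_u(z)\in X'$ and $f_u(z)\in W'$ on $U''\times\operatorname{cl}B$. The hypothesis and the correspondence (4) make $f_u$ injective on $\operatorname{cl}B$ for each $u\in U''$. In particular $0\notin f_{u_0}(\operatorname{bd}B)$. By (7) and continuity, we may shrink $U''$ and choose an open neighborhood $Z\subset B$ of $z_0$ so that $\deg(f_u,B,f_u(z))$ has a constant value $\delta$ on $U''\times Z$. Shrink $U''$ once more so that Lemma 2.3 holds for this $Z$.

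Let $u\in U''$ and $I\in\mathfrak I_0(u)$. By Lemma 2.3(ii) and (5), $f_u$ is affine with matrix $M_I$ near some $z\in Z$. Injectivity shows that $M_I$ is nonsingular and that $z$ is the only preimage of $f_u(z)$ in $B$. So (D1) gives $\operatorname{sgn}\det M_I=\delta$, and (6) completes the proof. $\square$

We can now state the theorem of Lu and Robinson [7, Theorem 4.2] and finish its proof.

THEOREM 4.2 *Let $x_0$ solve (1) for $(u,w)=(u_0,0)$, and let $U_0$ be a convex subset of $\operatorname{dom}S$ containing $u_0$. Then the following three statements are equivalent.*

- (i) *For some neighborhoods $U'$ of $u_0$ in $U_0$, $W'$ of $0$ in $\mathbb R^n$ and $X'$ of $x_0$ in $\mathbb R^n$, the problem (1) has exactly one solution $x(u,w)$ in $X'$ for each $(u,w)\in U'\times W'$, and $x(\cdot,\cdot)$ is Lipschitz continuous and piecewise affine on $U'\times W'$.*
- (ii) *For some neighborhoods of the same kind, (1) has exactly one solution in $X'$ for each $(u,w)\in U'\times W'$.*
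- (iii) *The sections of $M$ in the subspaces $\ker A_I$, $I\in\bigcup_{u\in U_0}\mathfrak I_0(u)$, have determinants of a common nonzero sign.*

PROOF. Theorem 3.1 gives (i) from (iii), and (ii) is part of (i). Assume (ii), and take $U''$ from Theorem 4.1. To pass from $U''$ to $U_0$ we use convexity, as in [7]. Let $u\in U_0$, and let $I\in\mathfrak I_0(u)$ be the active set of $x\in S(u)$. For $t\in(0,1]$ put $u^t=(1-t)u_0+tu\in U_0$. Since $I\subset I_0$, the point $(1-t)x_0+tx$ belongs to $S(u^t)$ and has active set $I$. Thus $I\in\mathfrak I_0(u^t)$, and $u^t\in U''$ for small $t$. The union in (iii) therefore equals the union over $U''$, and (iii) follows. $\square$
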